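# A Short Proof that Transformers Learn Chains of Thought In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) demonstrations allow a learner to fit each reasoning step separately and compose the results. Yang, Li and Wipf (2024) state that a Transformer of depth $\mathcal O(kt)$ can do this in one forward pass, for $k$ reasoning steps with $t$ iterations of gradient descent each. We prove this theorem from one identity and one induction. Summing the gradient updates writes every iterate in the form of an attention layer, so the same layer serves for training and for prediction. The construction is exact and has $kt$ single-head layers, with no MLP, positional encoding or query marker. It also supplies a step missing from the original construction, namely passing one predictor's output to the next. We include proofs of a few lines for the two accompanying error bounds, so that all three theorems of that paper are derived from scratch.

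## 1. Introduction

Language models can pick up a task from examples in their prompt (Brown et al., 2020), and they often do better when the examples show intermediate steps (Wei et al., 2022). Yang et al. (2024) model this by an algorithm that runs gradient descent (GD) on each pair of consecutive steps and composes the learned predictors. Their main theorem says that Transformers can express the algorithm. Two further theorems bound its error.

For a single step, the simulation of GD by attention is known (Von Oswald et al., 2023; Cheng et al., 2024). A chain adds one difficulty. Each predictor is *trained* on the true previous step but *evaluated* on the predicted one, while an attention layer applies the same rule to every token. This leads to the question:

*How little machinery does attention need in order to train and compose a chain of predictors?*

Our answer is to let each layer evaluate a whole GD iterate, where the original construction has it evaluate the difference of two iterates. We keep the theorem numbers of Yang et al.

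- **Section 3: Express the algorithm with one kind of layer.** Theorem 3.1 gives the expressivity theorem for all $k$, all $t$ and all aligned feature maps. For each reasoning step, $t-1$ layers evaluate iterates on the demonstrations, and one layer evaluates the last iterate on the running prediction. This is our main contribution.

- **Section 4: Derive the error bounds directly.** Theorem 4.2, the hardest-step bound, follows from the triangle inequality. Theorem 4.3, the lower bound, follows from averaging and Cauchy–Schwarz. These two arguments use known ideas, credited in Section 5.

**Section 6** states the limitations. Complete proofs are in Appendix A, and none of them uses a result from the cited papers.

## 2. Preliminary

**In-Context Learning (ICL) with CoT.** A prompt consists of $N$ demonstration tokens and one query token,

$$e^{(j)}=(z_0^{(j)},\dots,z_k^{(j)})\quad (j\in[N]),\qquad e^{(N+1)}=(x,0,\dots,0).$$

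Here $z_i\in\mathbb R^{d_i}$, the input is $z_0$, and the label is $z_k$. We write $d=\sum_{i=0}^k d_i$.

**Transformers.** We use the model of Yang et al. After a fixed linear embedding, each layer updates all tokens $e$ simultaneously by attending to the demonstrations:

$$e\;\leftarrow\; e+\sum_{j=1}^N W_Ve^{(j)}\;\kappa\big(W_Ke^{(j)},\,W_Qe\big).\tag{1}$$

An entrywise activation $\sigma$ corresponds to $\kappa(u,v)=\sigma(u^\top v)$. Kernelized attention takes $\kappa$ to be a kernel.

**Alignment.** Step $i$ has a feature map $\phi_i:\mathbb R^{d_{i-1}}\to\mathbb R^K$. It *aligns with the attention* if the layers assigned to step $i$ use $\kappa=\kappa_i$, where $\kappa_i(u,v)=\phi_i(u)^\top\phi_i(v)$.

## 3. Learning a Chain In-Context

### 3.1. The Step-by-Step Algorithm

For each $i\in[k]$, the algorithm runs $t$ iterations of GD with step size $\eta$ on the loss $\frac12\sum_j\|W\phi_i(z_{i-1}^{(j)})-z_i^{(j)}\|_2^2$. Write $h_{i,s}(u)=W_{i,s}\phi_i(u)$ for the predictor after $s$ iterations.

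> **Algorithm 1** (Yang et al., 2024). For $i=1,\dots,k$, set $W_{i,0}=0$, and for $r=0,\dots,t-1$ set
> $$W_{i,r+1}=W_{i,r}+\eta\sum_{j=1}^N\big(z_i^{(j)}-h_{i,r}(z_{i-1}^{(j)})\big)\,\phi_i(z_{i-1}^{(j)})^\top.\tag{2}$$
> Put $h_i=h_{i,t}$ and return $h=h_k\circ\cdots\circ h_1$.

### 3.2. Attention Evaluates Gradient Descent Iterates

Summing (2) over $0\le r<s$ and multiplying by $\phi_i(u)$ gives, for every $u$,

$$h_{i,s}(u)=\sum_{j=1}^N\underbrace{\eta\Big(s\,z_i^{(j)}-\sum_{r<s}h_{i,r}(z_{i-1}^{(j)})\Big)}_{\text{Value}}\;\kappa_i\big(\underbrace{z_{i-1}^{(j)}}_{\text{Key}},\underbrace{u}_{\text{Query}}\big).\tag{3}$$

If each demonstration stores the inner sum, then the value is linear in the token, and (3) is the attention term in (1).

**The Construction.** This identity yields the main theorem.

**Theorem 3.1.** *Fix $k,t\ge1$, a step size $\eta$, and feature maps aligned with the attention. There is a Transformer with $kt$ layers of the form (1), whose embedding only appends zeros, with the following property. For every $N$, all demonstrations and every query $x$, fixed coordinate blocks of the final query token equal*

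$$h_1(x),\quad h_2(h_1(x)),\quad\dots,\quad h(x),$$

*where the $h_i$ are the predictors of Algorithm 1. The weights depend only on $t$, $\eta$ and $d_0,\dots,d_k$.*

For step $i$, layer $s$ computes (3). If $s<t$, it takes $u$ to be the token's own $z_{i-1}$, which supplies the next term of the inner sum. If $s=t$, it takes $u$ to be the previous prediction. Appendix A.1 gives the details.

**Comparison with the Original Proof.** Yang et al. (2024, Appendix A.1) duplicate the intermediate steps and overwrite one copy with residuals. They follow the dynamics of every partial composition in three cases, according to whether it ends before, at or after the step being trained. The last case is non-linear and needs a separate argument. In our construction a predictor is composed only once it is fully trained, so there are no such dynamics to follow. The prompt is never overwritten, and one invariant covers demonstrations and query alike.

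**Illustrative Example: Two Steps.** Let $k=2$ and $N=t=\eta=1$, with scalar steps, identity features, demonstration $(1,1,1)$ and query $x=1$. Algorithm 1 learns $h_1=h_2=\mathrm{id}$, so $h(1)=1$. Our two layers write $h_1(1)=1$ and then $h_2(1)=1$.

With the weights printed in equations (27)–(28) of Yang et al., the query token instead evolves as

$$(1,0,0,0)\to(1,-1,0,0)\to(1,-1,0,0).$$

Its last coordinate should be $-h(1)$ but is $0$. The first layer writes its prediction to the second coordinate, while the next layer reads the third. Redirecting that layer to the prediction would also redirect it on the demonstrations, whose residuals must be computed at the true inputs when $t>1$. Identity (3) avoids this conflict because training and prediction occur in different layers.

## 4. Error of the Learned Chain

### 4.1. Measuring the Error

Let $\mathcal P$ be a family of tasks $(f,\mathcal D)$, each consisting of a target function and an input distribution. Following Yang et al., define

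$$\Delta(\mathcal P,h)=\sup_{(f,\mathcal D)\in\mathcal P}\ \mathbb E_{x\sim\mathcal D}\,\tfrac12\|h(x)-f(x)\|_2^2,$$

where $h$ is learned from demonstrations of the task in question. The results below hold whether these demonstrations are fixed or averaged over.

A decomposition assigns to each task a factorization $f=f_k\circ\cdots\circ f_1$. This generates a chain $z_0\sim\mathcal D$, $z_i=f_i(z_{i-1})$. Let $\mathcal P_i$ be the family of pairs $(f_i,\text{law of }z_{i-1})$, one for each task, and put $\Delta_i=\Delta(\mathcal P_i,h_i)$.

### 4.2. Upper and Lower Bounds

**Upper Bound.** In the hypothesis classes of Yang et al., weights have norm at most $B$. If the feature maps have Lipschitz constant $\operatorname{Lip}(\phi)$, the predictors are therefore $L$-Lipschitz with $L=B\operatorname{Lip}(\phi)$.

**Theorem 4.2.** *For any family and any decomposition, if $h_2,\dots,h_k$ are $L$-Lipschitz, then*

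$$\Delta(\mathcal P,h)\le\Big(\sum_{i=1}^kL^{k-i}\sqrt{\Delta_i}\Big)^2\le(1+L+\dots+L^{k-1})^2\max_{i\in[k]}\Delta_i .$$

This is the bound $\mathcal O(\max_i\Delta_i)$ with its constant made explicit. The case $k=2$ implies Lemma 4.1 of Yang et al., since $(1+L)^2\le4\max\{1,L^2\}$. Among $L$-Lipschitz predictors the constant is optimal, because $f_i(u)=Lu$ and $h_i(u)=Lu+\varepsilon$ give equality.

**Lower Bound.** Let $k=2$ and $h_2(z)=\langle w,\phi_2(z)\rangle$ with $\|w\|_2\le B$. Labels lie in $\{\pm1\}$ and $\phi_2$ takes values in $[-1,1]^K$. Yang et al. normalize labels and features inside their proof, and we state these conditions up front. Following Malach and Shalev-Shwartz (2022), let

$$\operatorname{Var}(\mathcal P)=\sup_{\|\psi\|_\infty\le1}\ \mathbb E_{(f,\mathcal D)}\Big[\big(\mathbb E_{x\sim\mathcal D}\,f(x)\psi(x)\big)^2\Big].$$

The task is drawn uniformly from $\mathcal P$, or from any fixed distribution on it.

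**Theorem 4.3.** *If the first predictor always lies in a fixed finite set $\mathcal H_1'$, then*

$$\Delta(\mathcal P,h)\ge\tfrac12-B\sqrt{K\,|\mathcal H_1'|\operatorname{Var}(\mathcal P)}.$$

The original proof embeds the predictors in a linear class of dimension $K|\mathcal H'_1|$, differentiates the loss, and applies convexity and Jensen's inequality. Choosing the hard task first removes these steps (Appendix A.3).

## 5. Related Work

The simulation of GD by attention is due to Von Oswald et al. (2023) for linear predictors and to Cheng et al. (2024) for kernels. Both treat $k=1$, where training and test inputs occupy the same coordinates. Li et al. (2023) learn Leaky-ReLU networks from CoT prompts using positional encodings, a filtering module and several forward passes. The theorems proved here are those of Yang et al. (2024), who later published a conference version (Yang et al., 2025).

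Identity (3) is the classical dual form of kernel GD; see, for example, Yao et al. (2007). The closest use of dual coefficients in a Transformer that we know is by Yan et al. (2026), who store them in the demonstration tokens and finish with a read-out. They approximate a single kernel ridge regression in the harder setting of softmax attention, using MLPs and token indicators. Kang et al. (2026) implement related recursions in a modified architecture. Our addition is to place the label term $s\,z_i$ in the value matrix, so that attention alone runs the dual iteration exactly, and to use the read-out to link consecutive steps.

The recursion behind Theorem 4.2 is the standard one for composing Lipschitz maps, and we claim no novelty for it. Versions for multi-step reasoning appear in Zhang et al. (2026), Li et al. (2026) and Rocha et al. (2026). The proof of Theorem 4.3 is a shortened form of the correlation argument of Malach and Shalev-Shwartz (2022).

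## 6. Limitations and Discussion

Our embedding has dimension $3d-2d_0$, compared with $2d-d_0-d_k$ in the original construction. The original theorem places no condition on this dimension, and ours does not grow with $N$ or $t$. As in the original, GD starts at zero and is not projected, so the norm bound $B$ is used only in Section 4. The alignment hypothesis is also inherited, and it does not cover softmax normalization.

Our remarks on the original proof concern the 2024 version. We have not checked the proof in the conference version. Finally, Theorem 3.1 shows that suitable weights exist and makes no claim that pre-training finds them.

## A. Proofs

### A.1. Theorem 3.1: Construction

For each $i\in[k]$, append to every token two blocks $b_i,p_i\in\mathbb R^{d_i}$, initially zero. Let $p_0$ be another name for the block $z_0$. Index the layers by $(i,s)\in[k]\times[t]$ in lexicographic order. Their weights are the following linear maps of a token:

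| Layer $(i,s)$ | $W_K$ returns | $W_Q$ returns | $W_V$ returns |
|---|---|---|---|
| $s<t$ | $z_{i-1}$ | $z_{i-1}$ | $\eta(sz_i-b_i)$ in block $b_i$, zero elsewhere |
| $s=t$ | $z_{i-1}$ | $p_{i-1}$ | $\eta(sz_i-b_i)$ in block $p_i$, zero elsewhere |

The $z$ blocks never change, and only the layers $(i,\cdot)$ change $b_i$ or $p_i$. We claim that on entering layer $(i,s)$, every token satisfies

$$b_i=\sum_{r<s}h_{i,r}(z_{i-1}).\tag{4}$$

For $s=1$ both sides are zero, since $h_{i,0}=0$. Suppose (4) holds for $s$. Then, by (3), layer $(i,s)$ adds to its target block in token $e$ the vector

$$\sum_{j=1}^N\eta\big(sz_i^{(j)}-b_i^{(j)}\big)\,\kappa_i\big(z_{i-1}^{(j)},W_Qe\big)=h_{i,s}(W_Qe).$$

If $s<t$, it adds $h_{i,s}(z_{i-1})$ to $b_i$, which gives (4) for $s+1$. If $s=t$, it changes $p_i$ from zero to $h_i(p_{i-1})$.

The query token has $p_0=x$, so it ends with $p_i=(h_i\circ\cdots\circ h_1)(x)$ for every $i$. ∎

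### A.2. Theorem 4.2: Upper Bound

Fix a task. Let $p_0=z_0$ and $p_i=h_i(p_{i-1})$, and write $\|v\|=(\mathbb E\|v\|_2^2)^{1/2}$ for a random vector $v$. Then $\|p_1-z_1\|\le\sqrt{2\Delta_1}$, and for $i\ge2$ the triangle inequality gives

$$\|p_i-z_i\|\le\|h_i(p_{i-1})-h_i(z_{i-1})\|+\|h_i(z_{i-1})-z_i\|\le L\|p_{i-1}-z_{i-1}\|+\sqrt{2\Delta_i}.$$

Hence $\|h(z_0)-f(z_0)\|=\|p_k-z_k\|\le\sum_iL^{k-i}\sqrt{2\Delta_i}$. Square, halve, and take the supremum over tasks. ∎

### A.3. Theorem 4.3: Lower Bound

For a task $(f,\mathcal D)$, put

$$S=\sum_{g\in\mathcal H_1'}\big\|\mathbb E_{x\sim\mathcal D}\,f(x)\,\phi_2(g(x))\big\|_2^2 .$$

This is a sum of $K|\mathcal H_1'|$ squared correlations, each with mean at most $\operatorname{Var}(\mathcal P)$ over tasks. So some task has $S\le K|\mathcal H_1'|\operatorname{Var}(\mathcal P)$.

On that task, let the algorithm return any $h=\langle w,\phi_2\circ g\rangle$ with $g\in\mathcal H_1'$ and $\|w\|_2\le B$. Using $f^2=1$, $h^2\ge0$ and Cauchy–Schwarz,

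$$\tfrac12\,\mathbb E(h-f)^2\;\ge\;\tfrac12-\big\langle w,\ \mathbb E\,f(x)\phi_2(g(x))\big\rangle\;\ge\;\tfrac12-B\sqrt S\;\ge\;\tfrac12-B\sqrt{K|\mathcal H_1'|\operatorname{Var}(\mathcal P)}.\qquad∎$$
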